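# Bandit Subset Selection Under Constraints With Optimally Few Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner repeatedly selects a subset of $n$ agents of unknown quality. It seeks high utility, and the average quality of each selection must reach a threshold. Deva, Abhishek and Gujar meet this constraint approximately after $\Theta(\ln T)$ rounds of unconstrained exploration, where $T$ is the horizon.

We show that the number of violations needed is governed by a margin $\gamma$, which is nonnegative exactly when every agent belongs to some feasible subset. If $\gamma>0$, our algorithm Cover-UCB meets the constraint, with probability $1-\delta$, in all rounds after $\tau=O(\gamma^{-2}\ln\frac{n}{\gamma\delta})$. This bound depends neither on $T$ nor on the tolerance, which can be zero on almost every instance. It is optimal up to the $\gamma$ inside the logarithm. If $\gamma<0$, we determine the least constant $\kappa$ for which $(\kappa+o(1))\ln T$ violations suffice. Cover-UCB has $O(\ln T)$ regret and runs in polynomial time.

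A second algorithm attains the optimal leading constant of the regret, for every price on violations and also when violations must stay bounded.

## 1 Introduction

A cooperative that buys from many small producers learns how good they are only by selling their goods. While it learns, its customers still expect each batch to be of acceptable average quality. An online marketplace that tries out new sellers is in the same position. Such a planner wants to know how many substandard batches it must put up with in order to learn.

Deva, Abhishek and Gujar [1] model this as a combinatorial multi-armed bandit (CMAB) problem with a quality constraint (QC). Their algorithm, DPSS-UCB, selects all agents for $\tau=3\ln T/(2\epsilon_2^2)$ rounds and then acts optimistically with the threshold raised by $\epsilon_2$. Their main theorem says that each later round meets QC up to a tolerance $\epsilon_1$ with high probability. They also state an $O(\ln T)$ regret bound when no subset falls short of the threshold by less than $\epsilon_1$. A round takes time $O(2^n)$.

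Exploration on the scale of $\ln T$ is generally unavoidable, but it need not violate QC. A doubtful agent can be selected together with good agents whose surplus quality covers its deficit. Violations are then needed only to find the good agents, which takes a time independent of $T$, and to test agents that nobody can cover. All agents of the latter kind can be tested in the same rounds.

Our contributions are as follows.

- **Horizon-free exploration.** When every agent can be covered, we replace the $\tau$ of [1] by a quantity independent of $T$, and the expected number of exact violations is bounded (Theorem 2). For uniformly random qualities, as in the experiments of [1], QC holds *exactly* and forever after $O(\ln(n/\delta))$ rounds. Theorem 6 gives a nearly matching lower bound on $\tau$.
- **The exact violation constant.** Otherwise the optimal number of violations is $(\kappa+o(1))\ln T$ for an explicit $\kappa$ (Theorems 2 and 7). Coming within a factor $1+\eta$ of a positive $\kappa$ costs regret $O(\eta^{-1}\ln T)$, and this dependence on $\eta$ cannot be improved in general.
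- **Regret and running time.** With any positive tolerance, Cover-UCB has $O(\ln T)$ regret on every instance, including those with ties or with an optimum exactly on the threshold (Theorem 5). It does not need $T$, and round $t$ takes time polynomial in $n$ and $t$.
- **The exact regret constant.** A variant, Plan-UCB, matches the asymptotic regret lower bound on every instance (Theorems 7 and 9). It uses $T$ and takes exponential time.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents and analyses Cover-UCB. Section 5 proves the lower bounds, Section 6 treats Plan-UCB, and Section 7 concludes.

## 2 Related Work

CMAB with a known feasible family is well studied [4, 5]. Our optimistic step shares one divergence budget among the selected agents, as ESCB does [5]. Rounding such an index so that it can be optimized efficiently is an idea from [6]. The form of our asymptotic lower bounds goes back to Graves and Lai [7], and Plan-UCB follows the pattern of warm-up, planned exploration and recovery in [8]. In our problem the feasible family is unknown and changes discontinuously with the qualities.

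Algorithms that never violate an unknown constraint start from actions known to be safe [9, 10, 11, 12]. Spending the slack of a safe action on exploration appears in [10]. Investigating an optimistic candidate through safe actions appears in [11, 12]. We use both ideas, but here no nonempty subset is known to be feasible.

Without a known safe action, Chen, Gangrade and Saligrama [13] obtain $O(\ln T)$ regret and $O(\ln T)$ unsafe plays, and show that this order is necessary for unrelated arms. For linear bandits over polytopes, [14] obtains $O(\ln^2T)$ violation when safety is required to a fixed precision. Castellano et al. [15] obtain boundedly many unsafe plays, at the price of sometimes discarding safe arms. For subset selection we obtain bounded violations together with logarithmic expected regret. Among our tools, the shrinking tolerance for deciding equalities is in the spirit of Cover [16], and Lemma 3 uses the method of mixtures [17].

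The closest work is [1], which builds on assured accuracy bandits [2]. Its federated extension [3] keeps the logarithmic exploration phase and the separation assumption.

The regret statement of [1] needs a further hypothesis. Take $n=1$, zero cost and quality $q_1=\alpha+\epsilon_2/2$, where $\alpha$ is the threshold. This instance is separated. After $24\ln T/\epsilon_2^2$ selections the bonus of DPSS-UCB is at most $\epsilon_2/4$, so the agent is selected again only if its empirical mean is at least $q_1+\epsilon_2/4$. This happens for a finite expected number of sample sizes, so the regret is linear. Our algorithms do not raise the threshold by a fixed amount, and our proofs use no result of [1].

## 3 Subset Selection With Known Qualities

We first describe the offline problem and the quantities that will measure the difficulty of learning it.

### 3.1 Model and Notations

1. The agents are $N=\{1,\dots,n\}$, with unit capacities as in [1]. Agent $i$ has quality $q_i\in[0,1]$ and cost $c_i\ge0$. The price is $R>0$ and the threshold is $\alpha\in(0,1)$.
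2. For $y\in\mathbb R^n$ write $y(S)=\sum_{i\in S}y_i$. A set $S$ is *$y$-feasible* if $y(S)\ge\alpha|S|$. It is *feasible*, or satisfies QC, if it is $q$-feasible. In particular, the empty set is feasible. A set is *$\epsilon$-correct* if $q(S)\ge(\alpha-\epsilon)|S|$.
3. The utility is $r_y(S)=Ry(S)-c(S)$, and $\mathrm{opt}=\mathrm{opt}_q$ is the maximum of $r_q$ over feasible sets. Feasible sets attaining it are *optimal*. All other sets are *bad*.
4. As in [1], the loss of a feasible set is $\ell(S)=\mathrm{opt}-r_q(S)$. The loss of an infeasible set is $L$, the largest loss of a feasible set.
5. Let $\theta(S)=\max\{\alpha|S|,\ (\mathrm{opt}+c(S))/R\}$. Then $y(S)\ge\theta(S)$ if and only if $S$ is $y$-feasible and $r_y(S)\ge\mathrm{opt}$. Thus $S$ is bad if and only if $\theta(S)>q(S)$.
6. We use three gaps, each set to $1$ if its minimum is over an empty family:
$$\Delta=\min_{S\ne\emptyset\text{ bad}}\frac{\theta(S)-q(S)}{\sqrt{|S|}},\qquad \Gamma=\min_{S\text{ infeasible}}\Big(\alpha-\frac{q(S)}{|S|}\Big),\qquad \sigma=\min_{S\ne\emptyset\text{ optimal}}\Big(\frac{q(S)}{|S|}-\alpha\Big).$$

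We always have $\Delta,\Gamma>0$ and $\sigma\ge0$. The separation assumption of [1] reads $\Gamma\ge\epsilon_1$.

### 3.2 The Margin

For $y\in\mathbb R^n$ define
$$\gamma_i(y)=\max_{S\ni i}\frac{y(S)}{|S|}-\alpha,\qquad \gamma(y)=\min_i\gamma_i(y).$$
Let $B_i(y)$ be a maximizing set, the *cover* of $i$. It can be taken to consist of $i$ and a prefix of the other agents in decreasing order of $y$, so sorting finds it. For real $x$,
$$y\ge y'-x\mathbf 1\quad\Longrightarrow\quad\gamma_i(y)\ge\gamma_i(y')-x.\tag{1}$$

The *margin* of the instance is $\gamma=\gamma(q)$. Let $U=\{i:\gamma_i(q)<0\}$ be the set of agents that lie in no feasible set. Then $U=\emptyset$ if and only if $\gamma\ge0$.

### 3.3 Information Constants

Let $\mathrm{kl}$ be the Bernoulli relative entropy. It is lower semicontinuous on $[0,1]^2$ and convex. It satisfies Pinsker's inequality $\mathrm{kl}(x,y)\ge2(x-y)^2$, and $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for $0<y<1$. From now on, an empty minimum is $\infty$.

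For $v\in(0,\infty)^n$ put
$$\Phi_S(v)=\min\Big\{\sum_{i\in S}v_i\,\mathrm{kl}(q_i,\lambda_i):\ \lambda\in[0,1]^n,\ \lambda(S)\ge\theta(S)\Big\}.$$
Call $v$ *sufficient* if $\Phi_S(v)>1$ for every bad $S$. Informally, $v_i\ln T$ samples of each agent $i$ then rule out all bad sets. The function $\Phi_S$ is nondecreasing and positively homogeneous. If $\emptyset$ is bad, then $\Phi_\emptyset=\infty$. For nonempty bad $S$, Pinsker and Cauchy–Schwarz give
$$\Phi_S(v)\ge2\Delta^2\min_{i\in S}v_i.\tag{2}$$

The violation constant is $\kappa=1/I$, where
$$I=\min\Big\{\sum_{i\in U}\mathrm{kl}(q_i,\lambda_i):\ \lambda\in[0,1]^n,\ \lambda=q\text{ outside }U,\ \lambda(S)\ge\theta(S)\text{ for some }S\text{ meeting }U\Big\}.$$
Thus $\kappa=0$ if $U=\emptyset$. If $U\ne\emptyset$, substituting a minimizer (when $I<\infty$) in $\Phi_S$ shows that
$$\max_{i\in U}v_i\ge\kappa\quad\text{for every sufficient }v.\tag{3}$$

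For an integer $K\ge1$, let $\omega^K$ equal $1$ on $U$ and $K$ elsewhere. Put $I_K=\min_{S\cap U\ne\emptyset}\Phi_S(\omega^K)$ and $\kappa_K=1/I_K$. Then $2\Delta^2\le I_K\le I$.

**Lemma 1.** *Let $U\ne\emptyset$. Then $\kappa_K\to\kappa$ as $K\to\infty$, and $\kappa_K=\kappa+O(1/K)$ if $\kappa>0$. Moreover, $\kappa>0$ whenever some $i\in U$ has $c_i<R$.*

*Proof.* Fix a finite $J$ with $0<J\le I$. Since $q_i<\alpha<1$ on $U$, there is $\zeta>0$ such that $\mathrm{kl}(q_i,\lambda_i)\le J$ implies $\lambda_i\le1-2\zeta$ for $i\in U$. Let $\mu=\max\{1,J\}/\zeta$.

Suppose $S$ meets $U$ and $\lambda(S)\ge\theta(S)$. Put $D=\sum_{i\in S\cap U}\mathrm{kl}(q_i,\lambda_i)$ and $x=\sum_{j\in S\setminus U}|\lambda_j-q_j|$. We claim that $D\ge J-\mu x$. This is clear if $D\ge J$ or $x\ge\zeta$. Otherwise, reset $\lambda$ to $q$ outside $S\cap U$ and raise one coordinate in $S\cap U$ by $x$. The result is admissible in the definition of $I$. Since $\partial_y\mathrm{kl}(q_i,y)\le1/(1-y)\le1/\zeta$ along the way, $J\le I\le D+x/\zeta$, as claimed.

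By Pinsker and Cauchy–Schwarz,
$$I_K\ge\min_{x\ge0}\big(J-\mu x+2Kx^2/n\big)=J-\frac{n\mu^2}{8K}.$$
Take $J=I$ if $I<\infty$, and $J$ arbitrarily large otherwise. For the last claim, add $i$ to an optimal set and change only its quality, to $\max\{\alpha,c_i/R\}<1$. This shows $I<\infty$. ∎

Finally, for a price $\rho\in[0,\infty]$ on violations, let $\ell_\rho(S)=\ell(S)+\rho\,\mathbf 1\{S\text{ infeasible}\}$, with $0\cdot\infty=0$. For weights $z=(z_S)_{S\subseteq N}\ge0$ write $\bar z_i=\sum_{S\ni i}z_S$, and define
$$C_\rho=\inf\Big\{\sum_Sz_S\,\ell_\rho(S):\ \bar z\text{ is sufficient}\Big\}.$$
Putting all weight on $N$ and using (2) gives $C_\rho\le(L+\rho)/(2\Delta^2)$. If $\gamma\ge0$, putting weight $\Delta^{-2}$ on each $B_i(q)$ gives $C_\infty<\infty$.

## 4 Subset Selection With Unknown Qualities

Now $q$ is unknown, while $c$, $R$ and $\alpha$ are known. In round $t$ the planner selects a set $S^t$. The $s$-th selection of agent $i$ reveals $X_i^s\sim\mathrm{Bernoulli}(q_i)$, and all these variables are independent. The regret is $\mathrm{Reg}_T=\sum_{t\le T}\ell(S^t)$, as in [1]. We write $V_T$ for the number of rounds $t\le T$ in which $S^t$ is infeasible, by however little.

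### 4.1 Additional Notations

The algorithm takes a tolerance $\epsilon\in[0,1]$, a confidence level $\delta\in(0,1/2]$ and an integer $K\ge1$. All upper bounds are proved under the following condition.

**(A)** Either $\epsilon>0$, or no nonempty set has average quality exactly $\alpha$.

So positive tolerance covers every instance, and zero tolerance covers Lebesgue-almost every instance.

**Estimates.** Let $w_i$ be the number of observations of agent $i$ so far and $\hat q_i$ their mean. Define
$$b(s)=\sqrt{\frac{\ln(8ns^3/\delta)}{2s}},\qquad m(x)=\min\{s\ge1:b(s)\le x\}.$$
On the positive integers $b$ is nonincreasing, $b(s)\ge s^{-1/2}$, and $2b(s)^2\ge\ln(s+1)/s$. Also $m(x)=O(x^{-2}\ln\frac n{\delta x})$ for $0<x\le1$.

Let $M$ be the largest $s$ such that, for some $i$, the mean of $X_i^1,\dots,X_i^s$ differs from $q_i$ by more than $b(s)$. Set $M=0$ if there is none. By Hoeffding's inequality, a given $s$ has this property with probability at most $\delta/(4s^3)$. Hence, for integers $h\ge1$,
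$$\mathbb P(M\ge h)\le\frac{\delta}{2h^2},\qquad\mathbb E M\le\delta.\tag{4}$$

**The test vector.** Feasibility is checked against
$$p_i=\hat q_i+\min\{b(w_i),\ \epsilon-b(w_i)\}.$$
For $\epsilon>0$ this estimate is pessimistic at first and slightly optimistic later. If $w_i>M$, then
$$q_i-(2b(w_i)-\epsilon)_+\ \le\ p_i\ \le\ q_i+\min\{2b(w_i),\epsilon\}.\tag{5}$$

**The candidate.** In round $t$, let $F_t=\lceil\ln t+2\ln\ln(3t)\rceil+2n$. For an integer $d\ge0$, let
$$u_i(d)=\max\{y\in[\hat q_i,1]:\ w_i\,\mathrm{kl}(\hat q_i,y)\le d+\ln(w_i+1)\}.$$
Let $\tilde u_i(d)$ be $u_i(d)$ rounded up to the grid $\alpha+\mathbb Z/\lceil\sqrt t\rceil$. The rounding error is at most $t^{-1/2}\le b(w_i)$. The *candidate* $A_t$ is the set in an optimal solution of
$$\max_{S,\ (d_i)_{i\in S}}\ \sum_{i\in S}\big(R\tilde u_i(d_i)-c_i\big)\quad\text{s.t.}\quad\sum_{i\in S}\big(\tilde u_i(d_i)-\alpha\big)\ge0,\quad\sum_{i\in S}d_i\le F_t,\quad d_i\in\mathbb Z_{\ge0}.\tag{6}$$

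Dynamic programming solves (6) exactly. The weights $\lceil\sqrt t\rceil(\tilde u_i(d)-\alpha)$ are integers of magnitude at most $\lceil\sqrt t\rceil$, found by bisection. Store the best value for each prefix of the agents, each total budget and each total weight. There are $O(n^2F_t\sqrt t)$ entries with $F_t+2$ choices each. A round therefore takes $O(n^2(n+\ln t)^2\sqrt t)$ arithmetic operations and evaluations of logarithms.

### 4.2 Cover-UCB

The algorithm plays the candidate if it passes the test. Otherwise it samples a poorly known member of the candidate, under cover whenever possible.

> **Algorithm 1: Cover-UCB**
>
> *Probe$(i)$:* if $\gamma_i(p)\ge0$, play $B_i(p)$. Otherwise fall back on playing $N$.
>
> *Explore phase.* Play $N$ repeatedly. Stop after the first round $s$ at whose end $|\gamma(\hat q)|+\epsilon\ge3b(s)$.
>
> *Explore-exploit phase.* In each later round $t$:
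> 1. Compute $p$ and $A_t$. If $A_t$ is $p$-feasible, play it.
> 2. Otherwise set $\omega_j=K$ if $\gamma_j(p)\ge0$ and $\omega_j=1$ if not. Choose $i\in A_t$ minimizing $w_i/\omega_i$ and call Probe$(i)$.

The weights $\omega$ ask for $K$ times as many samples of the candidate's covered agents before a violation is spent on an uncovered one.

### 4.3 Ensuring Quality Constraints

**Theorem 2.** *Assume (A) and let*
$$\tau=m\Big(\frac{|\gamma|+\epsilon}4\Big)=O\Big(\frac1{(|\gamma|+\epsilon)^2}\ln\frac{4n}{\delta(|\gamma|+\epsilon)}\Big).$$
*Cover-UCB has the following properties.*

*(i) If $\gamma\ge0$, then with probability at least $1-\delta$ the set $S^t$ is $\epsilon$-correct for all $t>\tau$ simultaneously.*

*(ii) If $\gamma\ge0$, then for every $T$,*
$$\mathbb EV_T\le\tau+(n+1)\delta+n\,m(\Gamma/3)\,\mathbf 1\{\epsilon\ge\Gamma\}.$$

*(iii) If $\gamma<0$, then $\limsup_{T\to\infty}\mathbb EV_T/\ln T\le\kappa_K$.*

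*Proof.* Call a round *full* if it belongs to the explore phase or is a probe that falls back on $N$. Call it *checked* otherwise. Every checked round plays a $p$-feasible set.

After $s>M$ rounds of the explore phase, (1) gives $|\gamma(\hat q)-\gamma|\le b(s)$. So this phase lasts at most $M+\tau$ rounds.

*Part (i).* Suppose $M=0$, which has probability at least $1-\delta$. The explore phase stops at some $s\le\tau$, and the stopping rule gives $\gamma+\epsilon\ge2b(s)$. From then on all $w_i\ge s$, so (5) gives $p\ge q-\gamma\mathbf 1$. By (1), $\gamma(p)\ge0$, and all later rounds are checked. Since $p\le q+\epsilon\mathbf 1$, they are $\epsilon$-correct.

*Part (ii).* If a checked round plays an infeasible set, some selected agent has $p_i\ge q_i+\Gamma$. By (5), either $1\le w_i\le M$, or else $\epsilon\ge\Gamma$ and $w_i<m(\Gamma/3)$. The round increases $w_i$. Hence, whatever the sign of $\gamma$,
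$$\#\{\text{infeasible checked rounds}\}\le nM+n\,m(\Gamma/3)\,\mathbf 1\{\epsilon\ge\Gamma\}.\tag{7}$$
Let $\gamma\ge0$. After $M+\tau$ full rounds all $w_i\ge M+\tau$, so $p\ge q-\gamma\mathbf 1$ and no further full round occurs. Adding $M+\tau$ to (7) and using (4) proves (ii).

For part (iii) we need two lemmas. Call an explore-exploit round *valid* if the value of (6) is at least $\mathrm{opt}$, and let $Y$ be the number of invalid rounds. In a valid round the solution of (6) satisfies
$$\sum_{i\in A_t}\tilde u_i(d_i)\ge\theta(A_t).\tag{8}$$

**Lemma 3.** *However the earlier sets were chosen, round $t$ is an invalid explore-exploit round with probability at most $1/(t\ln^2(3t))$. In particular, $\mathbb EY\le1$.*

*Proof.* If agent $i$ has $k$ successes so far, put
$$Z_i=\frac{\int_0^1y^k(1-y)^{w_i-k}\,dy}{q_i^k(1-q_i)^{w_i-k}},$$
with $0^0=1$. This is a mixture of likelihood ratios, hence a nonnegative supermartingale starting at $1$. Given the past and the selected set, the new observations are independent. So $W=\prod_i\frac{1+Z_i}2$ is also a supermartingale starting at $1$.

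The integral equals $1/\big((w_i+1)\binom{w_i}k\big)$, and $\binom{w_i}k\hat q_i^k(1-\hat q_i)^{w_i-k}\le1$. Therefore $Z_i\ge e^{w_i\mathrm{kl}(\hat q_i,q_i)}/(w_i+1)$, and
$$d_i:=\big\lceil\big(w_i\mathrm{kl}(\hat q_i,q_i)-\ln(w_i+1)\big)_+\big\rceil\le1+\ln(1+Z_i).$$
Thus $\sum_id_i\le2n+\ln W$. By Markov's inequality this is at most $F_t$, except with probability $1/(t\ln^2(3t))$. Since $\tilde u_i(d_i)\ge q_i$ for all $i$, an optimal set with these budgets is then admissible in (6) and has value at least $\mathrm{opt}$. Finally, $\sum_{t\ge2}1/(t\ln^2(3t))\le1/\ln3<1$. ∎

For $\beta>0$ define a perturbed version of $\Phi_S$:
$$\Phi^\beta_S(v)=\min\Big\{\sum_{i\in S}v_i\big(\mathrm{kl}(y_i,\lambda_i)-\beta\big)_+:\ y,\lambda\in[0,1]^n,\ \|y-q\|_\infty\le\beta,\ \lambda(S)\ge\theta(S)-\beta\Big\}.$$
It is also nondecreasing and positively homogeneous in $(v_i)_{i\in S}$.

**Lemma 4.** *(a) $\Phi_S^\beta(v)\uparrow\Phi_S(v)$ as $\beta\downarrow0$.*

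*(b) Suppose round $t$ is valid, and every $i\in A_t$ has $w_i>M$ and $nb(w_i)\le\beta\le1/2$. Then $\Phi^\beta_{A_t}(w)\le F_t$.*

*Proof.* (a) The values increase as $\beta$ decreases and are at most $\Phi_S(v)$. If their limit is finite, a subsequence of minimizers converges to some $(q,\lambda)$ with $\lambda(S)\ge\theta(S)$. By lower semicontinuity the limit is at least $\Phi_S(v)$.

(b) Take $y_i=\hat q_i$ and $\lambda_i=u_i(d_i)$ on $A_t$, and $y_i=\lambda_i=q_i$ elsewhere. The rounding errors sum to at most $\beta$, so this pair is admissible by (8). Since $\ln(w_i+1)/w_i\le2b(w_i)^2\le\beta$, the $i$-th term of the objective is at most $d_i$. ∎

*Part (iii).* Fix $0<J<I_K$. By Lemma 4(a), choose $\beta\le1/2$ with $\Phi^\beta_S(\omega^K)>J$ for all $S$ meeting $U$. By (A), we can choose an integer $m_0\ge1$ with
$$nb(m_0)\le\beta,\qquad 2b(m_0)<|\gamma_i(q)|\ \ (i\in U),\qquad 2b(m_0)\le\gamma_i(q)+\epsilon\ \ (i\notin U).$$

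Consider a valid full round $t\le T$ preceded by $f\ge M+m_0$ full rounds. All counts are at least $f$. By (1) and (5), $\gamma_i(p)<0$ holds exactly for $i\in U$, so $\omega=\omega^K$. The probed agent $i$ lies in $A_t\cap U$, and its choice gives $w_j/\omega_j^K\ge w_i\ge f$ for all $j\in A_t$. By Lemma 4(b),
$$fJ<f\,\Phi^\beta_{A_t}(\omega^K)\le\Phi^\beta_{A_t}(w)\le F_T.$$
So there are at most $(M+\tau)+Y+(M+m_0+F_T/J+1)$ full rounds up to $T$. With (7), (4) and Lemma 3, this gives $\mathbb EV_T\le F_T/J+O(1)$. Since $F_T/\ln T\to1$, letting $J\uparrow I_K$ proves (iii). ∎

**Random qualities.** Fix $\alpha$ and draw the $q_i$ independently and uniformly from $[0,1]$. With probability $1-e^{-\Omega(n)}$, at least $n(1-\alpha)/4$ agents have quality at least $(1+\alpha)/2$. Adding any one agent to this group shows that $\gamma\ge(1-\alpha)/4$ for large $n$. Condition (A) holds almost surely with $\epsilon=0$. So part (i) gives exact satisfaction of QC after $O(\ln(n/\delta))$ rounds.

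**Why (A) is needed.** Suppose $\gamma>0$ and the unique optimal set has average quality exactly $\alpha$. That set is infeasible under $(1-x)q$ for small $x>0$, and the law of the first $T$ rounds is continuous in $x$. A policy that satisfies (i) with $\epsilon=0$ on these nearby instances must therefore have linear regret on $q$.

### 4.4 Regret Analysis of Cover-UCB

**Theorem 5.** *Assume (A) and let $s_T=\lceil2F_T/\Delta^2\rceil+m\big(\Delta/(7\sqrt n)\big)+m\big((\sigma+\epsilon)/2\big)$. For every $T$,*
$$\mathbb E\,\mathrm{Reg}_T\le L\big(\tau+2+nK(s_T+1)\big)=\frac{2nKL}{\Delta^2}\ln T+O(\ln\ln T).$$

*Proof.* Consider a valid round $t\le T$ in which every $i\in A_t$ has $w_i\ge M+s_T$. We show that it plays an optimal set.

If $A_t=\emptyset$, validity gives $\mathrm{opt}=0$, and $A_t$ is played. Otherwise, Pinsker's inequality gives $u_i(d_i)-\hat q_i\le\sqrt{d_i/(2w_i)}+b(w_i)$. Adding the estimation and rounding errors, and using (8) and Cauchy–Schwarz,
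$$\theta(A_t)-q(A_t)\le\sqrt{\frac{|A_t|F_T}{2s_T}}+3|A_t|\,b(s_T)\le\Big(\frac12+\frac37\Big)\Delta\sqrt{|A_t|}.$$
By the definition of $\Delta$, the set $A_t$ is optimal. By (5), $p_i\ge q_i-\sigma$ on $A_t$. So $A_t$ is $p$-feasible and is played.

Hence, in a valid round that plays a bad set, some $j\in A_t$ has $w_j<M+s_T$. Either $A_t$ is played, or the probed agent $i$ has $w_i/K\le w_i/\omega_i\le w_j$. In both cases an agent with count below $K(M+s_T)$ is selected. Therefore
$$\#\{\text{explore-exploit rounds up to }T\text{ that play a bad set}\}\le Y+nK(M+s_T).\tag{9}$$
Add the at most $M+\tau$ explore rounds, bound each loss by $L$, and take expectations. ∎

When $\kappa>0$, Lemma 1 shows that $K=O(1/\eta)$ gives $(1+\eta)\kappa\ln T+o(\ln T)$ expected violations and regret $O(\eta^{-1}\ln T)$, with instance-dependent constants.

One may also use a nondecreasing sequence $K_t\to\infty$ in place of $K$. Theorem 5 then holds with $K=K_T$. For each fixed $K$, the proof of Theorem 2(iii) applies to all but finitely many rounds, with $\omega\ge\omega^K$. So $\limsup\mathbb EV_T/\ln T\le\kappa$, with regret $O(K_T\ln T)$ for an arbitrarily slowly growing $K_T$.

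## 5 Lower Bounds

The policies in this section may be randomized and may know $T$.

### 5.1 Length of the Explore Phase

The next result shows that, in the worst case over instances of a given margin, $\tau$ has the right order when $\epsilon\le\gamma$ and $1/\gamma\le n/\delta$.

**Theorem 6.** *Let $n\ge256$, $0<\delta\le1/4$, $0<g\le1/20$ and $0\le\epsilon\le g$. Take $\alpha=1/2$, $R=1$ and $c=0$. There are $n$ instances with margin $g$, all satisfying (A), with the following property. If a policy has expected regret $o(T)$ on each of them, then for every large $T$, on one of them, with probability greater than $\delta$ at least*
$$k=\Big\lfloor\frac{\ln(n/\delta)}{3000\,g^2}\Big\rfloor$$
*rounds fail to be $\epsilon$-correct.*

*Proof.* Assume $k\ge1$. Under $\mathbb P_0$ all qualities equal $\frac12-3g$. Instance $j$, with law $\mathbb P_j$, raises $q_j$ to $\frac12+5g$. Its margin is $g$, and no set has average exactly $\frac12$. Its nonempty $\epsilon$-correct sets contain $j$ and have at most four members.

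Consider the first $2k$ nonempty selections, or all of them if there are fewer. Let $\mathcal E_j$ be the event that more than $k$ of these contain $j$ and have at most four members. At most $8$ of the events $\mathcal E_j$ occur together, so $\mathbb P_0(\mathcal E_j)\le8/n$ for some $j$.

The event $\mathcal E_j$ depends on agent $j$ only through $X_j^1,\dots,X_j^{2k}$. Both means lie in $[\frac14,\frac34]$, so the $\chi^2$-divergence of one sample is at most $342g^2$ in either direction. The likelihood ratio of these $2k$ samples, in either direction, thus has second moment at most
$$Q=e^{684kg^2}\le(n/\delta)^{1/4}\le\max\{\sqrt n,\ \delta^{-1/2}\}.$$
Cauchy–Schwarz gives $\mathbb P_j(\mathcal E_j)^2\le8Q/n$ and $(1-8/n)^2\le Q\,\mathbb P_j(\mathcal E_j^c)$. If $Q\le\sqrt n$, the first inequality yields $\mathbb P_j(\mathcal E_j^c)\ge0.29$. If $Q\le\delta^{-1/2}$, the second yields $\mathbb P_j(\mathcal E_j^c)\ge0.9\sqrt\delta$. Either way, $\mathbb P_j(\mathcal E_j^c)\ge1.1\,\delta$.

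Since $\mathrm{opt}>0$ and the regret is $o(T)$, the probability of fewer than $2k$ nonempty selections tends to $0$ on each instance. Outside that event, $\mathcal E_j^c$ implies that at least $k$ rounds are not $\epsilon$-correct. ∎

### 5.2 Violations and Regret

For given $n,\alpha,R,c$, call a policy *consistent* if $\mathbb E_q\mathrm{Reg}_T=o(T^a)$ for all $q\in[0,1]^n$ and all $a>0$. Cover-UCB with $\epsilon>0$ is consistent.

**Theorem 7.** *Every consistent policy satisfies the following.*

*(i) $\liminf\mathbb EV_T/\ln T\ge\kappa$.*

*(ii) For finite $\rho$, $\liminf\mathbb E[\mathrm{Reg}_T+\rho V_T]/\ln T\ge C_\rho$. If $\gamma\ge0$ and $\mathbb EV_T=o(\ln T)$, then $\liminf\mathbb E\,\mathrm{Reg}_T/\ln T\ge C_\infty$.*

*(iii) Let $\alpha=1/2$, $R=1$, $q=(0.1,0.6)$, $c=(0,0.7)$ and $0<\eta\le1/2$. If $\limsup\mathbb EV_T/\ln T\le(1+\eta)\kappa$, then $\liminf\mathbb E\,\mathrm{Reg}_T/\ln T\ge1/(40\eta)$.*

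*Proof.* Let $w_i^T$ be the number of selections of $i$ in $T$ rounds. We use the standard change-of-measure inequality [18]: for any event $\mathcal E$ determined by these rounds,
$$\sum_i\mathbb E_q[w_i^T]\,\mathrm{kl}(q_i,\lambda_i)\ge\mathrm{kl}\big(\mathbb P_q(\mathcal E),\mathbb P_\lambda(\mathcal E)\big)\ge\mathbb P_q(\mathcal E)\ln\frac1{\mathbb P_\lambda(\mathcal E)}-\ln2.\tag{10}$$
All three parts rest on one lemma.

**Lemma 8.** *Suppose $\mathbb E_qw_i^T/\ln T\to a_i\in[0,\infty]$ for all $i$, along a sequence of horizons. For every $\xi>0$ there is a sufficient $v$ with $v_i=(1+\xi)a_i+\xi$ whenever $a_i<\infty$.*

*Proof.* Let $H=\{i:a_i=\infty\}$ and suppose the claim fails. For each integer $k\ge1$, set $v_i=k$ on $H$. There are then a bad $S$ and a vector $\lambda^k$, equal to $q$ outside $S$, with $\lambda^k(S)\ge\theta(S)$ and $\sum_iv_i\mathrm{kl}(q_i,\lambda_i^k)\le1$.

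Pass to a subsequence on which $S$ is fixed and $\lambda^k\to\lambda$. By Pinsker, $\lambda=q$ on $H$. By lower semicontinuity, all $\mathrm{kl}(q_i,\lambda_i)$ are finite and
$$\sum_{i\notin H}a_i\,\mathrm{kl}(q_i,\lambda_i)<1.\tag{11}$$
Since $\lambda(S)\ge\theta(S)>q(S)$, some $j\in S\setminus H$ has $\lambda_j>q_j$. Finiteness of the divergence forces $\lambda_j<1$. Raise $\lambda_j$ slightly, preserving (11). Now $\mathrm{opt}_\lambda>\mathrm{opt}_q\ge0$.

Every subset of $H$ has positive loss under $\lambda$. Indeed, if it is feasible, its utility is at most $\mathrm{opt}_q$. If not, its loss is at least that of the empty set, namely $\mathrm{opt}_\lambda$.

Let $\mathcal E$ be the event that more than $T/2$ rounds play subsets of $H$. By Markov's inequality, $\mathbb P_q(\mathcal E)\to1$ along the sequence, while consistency gives $\mathbb P_\lambda(\mathcal E)=o(T^{a-1})$ for all $a>0$. Dividing (10) by $\ln T$ contradicts (11). ∎

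In each part, assume that the lower limit to be bounded is finite. Take a sequence of horizons attaining it along which, for every $S$, the expected number of plays of $S$ divided by $\ln T$ tends to some $z_S\in[0,\infty]$. Then $a_i=\bar z_i$.

(i) We may assume $U\ne\emptyset$. For $i\in U$ we have $w_i^T\le V_T$, so $a_i$ is at most the lower limit. Lemma 8 and (3), with $\xi\to0$, give $\max_{i\in U}a_i\ge\kappa$.

(ii) Only sets with $\ell_\rho(S)=0$ can have $z_S=\infty$. Replace each finite $z_S$ by $(1+\xi)z_S+\xi$, and each infinite one by a large number. The resulting $\bar z$ dominates the vector of Lemma 8, so it is sufficient. Its cost is at most $1+\xi$ times the lower limit, plus $O(\xi)$. Let $\xi\to0$.

For the second claim, $z_S=0$ on infeasible sets, and we make the replacement only on feasible sets. The domination still holds, because every agent lies in a feasible set.

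(iii) Here $U=\{1\}$, $\mathrm{opt}=0$, $\theta(N)=1$ and $I=\mathrm{kl}(0.1,0.4)$. Every nonempty set has loss $0.1$, so the lower limit is at least $a_2/10$. Take $\lambda=(0.4-0.6\eta,\ 0.6+0.6\eta)$, for which $\lambda(N)=1$. Convexity gives $\mathrm{kl}(q_1,\lambda_1)\le(1-2\eta)I$. Also $\mathrm{kl}(q_2,\lambda_2)\le0.36\eta^2/0.09=4\eta^2$. Since $a_1\le(1+\eta)/I$, Lemma 8 with $\xi\to0$ gives
$$1\le(1+\eta)(1-2\eta)+4\eta^2a_2\le1-\eta+4\eta^2a_2.$$
So $a_2\ge1/(4\eta)$. ∎

If every cost is below the price $R$, then Lemma 1 and Theorems 2, 5 and 7 give a dichotomy: *a consistent policy can have bounded expected violations on an instance if and only if $\gamma\ge0$.* Part (iii) shows that attaining $\kappa$ exactly can force regret of larger order than $\ln T$.

## 6 Planning Approach

Cover-UCB samples a doubtful agent under its safest cover, which need not be the cheapest one. To obtain the optimal regret constant, we insert a planned exploration between its two phases.

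### 6.1 Plan-UCB

The inputs are $T\ge2$, $\epsilon$, $\delta$ and a price $\rho\in[0,\infty]$. Put $h=\lceil\sqrt{\ln T}\rceil$ and $\beta=nb(h)$.

> **Algorithm 2: Plan-UCB**
>
> 1. Run the explore phase. Then, while some agent $i$ has $w_i<h$, call Probe$(i)$.
> 2. Freeze $\check q=\hat q$. Declare $S$ feasible if $\check q(S)\ge\alpha|S|-\beta$, and let $\check o$ be the maximum of $r_{\check q}$ over these sets. Declare such a set optimal if $r_{\check q}(S)\ge\check o-2R\beta$, and declare all other sets bad. Define $\check\theta$, $\check\ell_\rho$ and $\check\Phi$ by the earlier formulas, using $\check q$, $\check o$ and the declared feasible sets.
> 3. Consider the integer vectors $0\le k_S\le hF_T$ with all $\bar k_i>0$ and with $\check\Phi_S^{2\beta}(\bar k)>F_T$ for every $S$ declared bad. Choose one of least cost $\sum_Sk_S\check\ell_\rho(S)$, and skip this step if none has finite cost. Play each $S$ for $k_S$ rounds, starting with the sets declared infeasible. If $\rho=\infty$, abandon this step as soon as the next set is not $p$-feasible.
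> 4. Run the explore-exploit phase with $K=1$, keeping all observations.

### 6.2 Regret Analysis of Plan-UCB

**Theorem 9.** *Assume (A).*

*(i) For finite $\rho$, Plan-UCB satisfies $\limsup\mathbb E[\mathrm{Reg}_T+\rho V_T]/\ln T\le C_\rho$.*

*(ii) For $\rho=\infty$ and $\gamma\ge0$, it satisfies parts (i) and (ii) of Theorem 2, and $\limsup\mathbb E\,\mathrm{Reg}_T/\ln T\le C_\infty$.*

*(iii) For $0<\rho<\infty$, with probability tending to $1$, every round after the first $(C_\rho/\rho+o(1))\ln T$ satisfies QC exactly. Moreover, $C_\rho/\rho\to\kappa$ as $\rho\to\infty$.*

The constants in (i) and (ii) match Theorem 7. In particular, $C_0$ is the optimal constant for the regret defined in [1]. Part (iii) shows that, with a known horizon, the violations can be confined to an initial phase also when $\gamma<0$.

*Proof.* Step 1 takes at most $M+\tau+nh$ rounds, which is $o(\ln T)$ in expectation. Step 3 takes at most $2^nhF_T$ rounds. The proof of (9) applies to step 4 whatever was played before. (These bounds already show that Plan-UCB is consistent when $\epsilon>0$.)

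Let $\mathcal G=\{M<h\}$. By (4), the expected number of rounds of steps 3 and 4 that play a bad set on $\mathcal G^c$ is at most
$$\frac{2^nhF_T+ns_T}{h^2}+1+n=o(\ln T).$$

Now work on $\mathcal G$. As $T\to\infty$ we have $\beta\to0$, and all estimates below are uniform on $\mathcal G$. We have $|\check q(S)-q(S)|\le\beta$ for all $S$. There are finitely many sets, so for large $T$ all declarations in step 2 are correct. Then $|\check o-\mathrm{opt}|\le R\beta$ and $|\check\theta(S)-\theta(S)|\le\beta$, and each finite loss is estimated within $2R\beta$. Comparing constraints and objectives gives
$$\Phi_S^{3\beta}\le\check\Phi_S^{2\beta}\le\Phi_S^\beta.\tag{12}$$
By (5) and (A), for large $T$ every feasible set is $p$-feasible at all times after step 1. So step 3 is not abandoned.

*Cost of step 3.* Fix $z$ of finite cost with $\bar z$ sufficient. By Lemma 4(a), $\Phi_S^{3\beta}(\bar z)>1$ for all bad $S$ once $T$ is large. By (12), the vector $\lceil z_SF_T\rceil$ is then admissible in step 3. The chosen plan therefore has estimated cost at most $(\sum_Sz_S\ell_\rho(S)+o(1))F_T$. Each finite positive loss satisfies $\ell_\rho(S)\le(1+o(1))\check\ell_\rho(S)$, and estimated losses are nonnegative. So the same bound holds for the true cost. Taking the infimum over $z$, step 3 costs at most $(C_\rho+o(1))\ln T$.

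*Cost of step 4.* Here $w_i\ge\max\{h,\bar k_i\}$, so (12) gives $\Phi_S^\beta(w)>F_T$ for every bad $S$. By Lemma 4(b), the candidate in each valid round is optimal. It is $p$-feasible and is played. Thus at most $Y$ rounds of step 4 play a bad set. This proves the regret bounds in (i) and (ii).

For $\rho=\infty$, each round after the explore phase either plays a $p$-feasible set or plays $N$ while $\gamma(p)<0$. The proofs of Theorem 2(i) and (ii) use nothing else about those rounds. This completes (ii).

For (iii), on $\mathcal G$ step 1 has length $o(\ln T)$. The infeasible sets of the plan come next, and each play costs at least $\rho$, so they take at most $(C_\rho/\rho+o(1))\ln T$ rounds. A later violation requires an invalid round $t>h$. By Lemma 3, this has probability tending to $0$.

It remains to find the limit of $C_\rho/\rho$. If $U=\emptyset$, then $C_\rho\le C_\infty<\infty$ and the limit is $0=\kappa$. Otherwise (3) gives $C_\rho\ge\rho\kappa$. Conversely, for $a>\kappa_K$, put weight $a$ on $N$ and add weight $Ka+\Delta^{-2}$ on the feasible set $B_j(q)$ for each $j\notin U$. Then $\bar z\ge a\omega^K$ rules out the sets meeting $U$, and (2) rules out the other bad sets. Hence $\limsup_{\rho\to\infty}C_\rho/\rho\le a$. Let $a\downarrow\kappa_K$ and apply Lemma 1. ∎

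## 7 Conclusion and Future Work

Learning under an average quality constraint takes only boundedly many violations in expectation when every agent fits in some feasible subset, and this is compatible with logarithmic regret and polynomial running time. On the remaining instances the optimal number of violations is $(\kappa+o(1))\ln T$. For each price on violations, $C_\rho$ is the optimal regret constant.

Two questions remain open. Our bounds on $\tau$ differ by a term $\gamma^{-2}\ln(1/\gamma)$. Also, Plan-UCB takes exponential time and its regret optimality is asymptotic, so it would be useful to approach $C_\rho$ with running time and lower-order terms polynomial in $n$.
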